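# A Law of the Iterated Logarithm for the Log-Regret of Randomized Certainty Equivalence in Continuous-Time Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized certainty equivalent policy controls an unknown linear system by perturbing the least-squares estimate once per episode. We determine how far its regret strays from $\sqrt T$ along a single trajectory. With $p$ states, $q$ inputs, and episodes growing by a factor $\gamma$, the almost sure limit points of $\log(T^{-1/2}\mathbf{Reg}(T))/\sqrt{\log\log T}$ on stable runs form the interval
$$\left[-\sqrt{\frac{2\log\gamma}{2pq-r(q-r)}},\ \sqrt{\frac{\log\gamma}{p}}\right],\qquad r=\min\{p,\lfloor q/2\rfloor\}.$$
The endpoints do not depend on the dynamics, cost, or noise matrices. So the normalized regret is eventually below every positive power of $\log T$, but it repeatedly exceeds every power of $\log\log T$. We also find the interval for slowly growing randomization amplitudes, and show that the best such tuning divides the upper endpoint by exactly $\sqrt2$.

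## I. Introduction

Randomized certainty equivalence is among the simplest methods for controlling a linear system with unknown dynamics. At geometrically spaced times, it adds a Gaussian matrix to the least-squares estimate and applies the feedback that is optimal for the result. By time $T$ it has drawn only about $\log T$ random matrices.

An almost sure regret bound $O(\sqrt T\log T)$ is stated for this policy in [1]. Bounds of the same order appear in [2], [3], in discrete and continuous time, for logarithmically inflated perturbations. For policies that add noise to every input, the minimax rate is $\sqrt T$ up to logarithms [4], the regret can be $O(\sqrt T)$ in probability [5], and almost sure bounds with polylogarithmic factors are available [6]. Recent work identifies model classes that permit smaller regret [7], [8]. None of these results gives the actual pathwise growth of the regret of the randomized policy.

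The simulation in [1] plots $T^{-1/2}\mathbf{Reg}(T)$ and describes it as bounded. We ask how high and how low this curve eventually goes. The difficulty is that the last few episodes carry most of the data, so the random draws never average out. Occasionally they leave the feedback nearly unchanged for several episodes, and learning stalls.

We find the probability of such stalls to first order in the exponent, and deduce both envelopes of the regret. The factor $\log T$ is replaced by
$$\exp\left((1+o(1))\sqrt{p^{-1}\log\gamma\,\log\log T}\right),$$
and the constant cannot be improved. We obtain corresponding laws for the estimation error and the information matrix.

The proof reduces the closed loop to a Gaussian matrix recursion. A determinant supermartingale bounds the probability of a stall from above, and explicit noise sequences give a matching lower bound. The general shape of these probabilities is familiar from small deviations of geometrically weighted sums [9]. The constants here also depend on the feedback between estimation and control, and one involves the learning coefficient of reduced rank regression [10]. The preliminary estimates use the small-ball method [11], the method of mixtures [12], and a self-bounding step in the spirit of [5].

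Section II formulates the problem. Section III presents the policy and explains the stalls, and Section IV states the results. All proofs are in the appendices.

## II. Problem Formulation: Pathwise Regret

The state $x_t\in\mathbb R^p$ and the input $u_t\in\mathbb R^q$ satisfy
$$dx_t=(A_\star x_t+B_\star u_t)\,dt+C\,dW_t,$$
where $W$ is a standard Brownian motion in $\mathbb R^p$. The parameter $\theta_\star=[A_\star,B_\star]$ is unknown. The running cost is $x^\top Qx+u^\top Ru$, with known $Q,R\succ0$.

**Assumption 1.** The pair $(A_\star,B_\star)$ is stabilizable and $C$ is invertible.

For stabilizable $\theta=[A,B]$, let $P(\theta)\succ0$ be the stabilizing solution of
$$A^\top P+PA-PBR^{-1}B^\top P+Q=0,$$
and let $K(\theta)=-R^{-1}B^\top P(\theta)$. Write $P_\star=P(\theta_\star)$, $K_\star=K(\theta_\star)$, and $D_\star=A_\star+B_\star K_\star$.

Let $x_t^\star$ be the trajectory under $u_t^\star=K_\star x_t^\star$, with the same initial state and Brownian motion. As in [1], the regret is
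$$\mathbf{Reg}(T)=\int_0^T\left(x_t^\top Qx_t+u_t^\top Ru_t-x_t^{\star\top}Qx_t^\star-u_t^{\star\top}Ru_t^\star\right)dt.$$
It will turn out to be positive for all large $T$. We study the limit points of
$$\mathcal Z(T)=\frac{\log\left(T^{-1/2}\mathbf{Reg}(T)\right)}{\sqrt{\log\log T}}.$$

## III. Randomized Certainty Equivalent Policy: Algorithm and Stalls

Fix $\tau_0>0$ and $\gamma>1$, and let $\tau_n=\tau_0\gamma^n$. Let $\Phi_n$ be independent $p\times(p+q)$ standard Gaussian matrices, independent of $W$. Put $y_t=[x_t^\top,u_t^\top]^\top$ and $V_n=\int_0^{\tau_n}y_ty_t^\top dt$.

> **Algorithm 1.** Apply a fixed linear feedback until time $\tau_1$. For $n=1,2,\dots$, compute
> $$\hat\theta_n=\Big(\int_0^{\tau_n}y_t\,dx_t^\top\Big)^{\top}V_n^\dagger,\qquad \theta_n=\hat\theta_n+\sigma_n\tau_n^{-1/4}\Phi_n,$$
> and apply $u_t=K(\theta_n)x_t$ on $[\tau_n,\tau_{n+1})$.

Here $\dagger$ is the pseudoinverse. Each $\theta_n$ has a density, so it is almost surely stabilizable. The policy of [1] has $\sigma_n=1$. We also allow slowly growing amplitudes.

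**Assumption 2.** The sequence $\sigma_n>0$ is deterministic and nondecreasing, $\sup_n\sigma_{2n}/\sigma_n<\infty$, and $\log\sigma_n^2/\sqrt{\log n}\to\kappa\in[0,\infty)$.

The analysis in [1] presumes that the closed loop stays stable. We use a uniform version of this condition. Let $\mathcal U$ be the open set of stabilizable $\theta$ for which $A_\star+B_\star K(\theta)$ is Hurwitz.

**Definition 1.** A run is *stable* if some compact subset of $\mathcal U$ contains all but finitely many $\theta_n$.

Stability can be enforced when a stabilization set is available, as in [3]. Let $\Theta\subset\mathcal U$ be compact, with $\theta_\star$ in its interior. The *guarded* algorithm replaces $\theta_n$ by an independent uniform draw from $\Theta$ whenever $\theta_n\notin\Theta$, starting from a fixed episode $n_0$. We show that the guard acts only finitely often, and that unguarded runs are stable with positive probability.

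The following heuristic, for $\sigma_n=1$, explains the results. Information about $B_\star$ comes from changes in the feedback. Suppose that it stops growing in one input direction for $m$ episodes. In the $j$-th of them, $p$ coordinates of the perturbation must fall within a fraction $\gamma^{-j/4}$ of their usual range. Moreover, the least-squares estimate is now unusually sensitive to noise, and holding it in place costs another factor $\gamma^{-jp/4}$.

The stall therefore has probability about $\gamma^{-pm^2/4}$. The longest stalls among $n\asymp\log T$ episodes have probability about $1/n$. During such a stall the estimation error is frozen, and the normalized regret grows by the factor $\gamma^{m/2}=\exp\sqrt{p^{-1}\log\gamma\log n}$.

Small regret arises when all $q$ directions stall while the feedback happens to be nearly optimal. Then the product of a $q\times p$ change in feedback and a $p\times p$ noise matrix must be small. The cheapest way is for the first factor to have approximate rank $r$, which imposes $\nu$ constraints, where
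$$r=\min\{p,\lfloor q/2\rfloor\},\qquad \nu=pq-r(q-r).\tag{1}$$

## IV. Performance Analysis: Exact Regret Envelopes

Both theorems hold under Assumptions 1 and 2. They apply to the guarded algorithm, and to Algorithm 1 itself conditionally on the run being stable.

**Theorem 1.** *Let $\sigma_n$ be constant. Almost surely, the set of limit points of $\mathcal Z(T)$ as $T\to\infty$ is*
$$\left[-\sqrt{\frac{2\log\gamma}{pq+\nu}},\ \sqrt{\frac{\log\gamma}{p}}\right].$$

In particular, for every $\varepsilon>0$ and every $k$,
$$\mathbf{Reg}(T)=o(\sqrt T\log^{\varepsilon}T),\qquad \limsup_{T\to\infty}\frac{\mathbf{Reg}(T)}{\sqrt T(\log\log T)^k}=\infty .$$
The upper endpoint decreases with the number of states and does not depend on the number of inputs. For the airplane example of [1], where $p=4$, $q=2$, and $\gamma=1.2$, the interval is approximately $[-0.156,\,0.213]$. Growth this slow is consistent with simulated curves that look bounded.

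For general amplitudes, write $t_+=\max\{t,0\}$ and define
$$I_+(\rho)=\frac{p(\rho+\kappa)_+^2+p(\rho-\kappa)_+^2}{2\log\gamma},\qquad I_-(\rho)=\frac{pq(\rho+\kappa)_+^2+\nu(\rho-\kappa)_+^2}{2\log\gamma}.$$
Let $\rho_\pm>-\kappa$ be the unique solutions of $I_\pm(\rho_\pm)=1$. Solving the first equation gives
$$\bar\rho:=\max\{\kappa,\rho_+\}=\sqrt{\max\Big\{\kappa^2,\ \frac{\log\gamma}{p}-\kappa^2\Big\}}.$$

**Theorem 2.**

1. *Almost surely, the set of limit points of $\mathcal Z(T)$ is $[-\rho_-,\bar\rho]$.*
2. *Almost surely,*
$$\liminf_{n\to\infty}\frac{\log\big(\tau_n^{-1/2}\lambda_{\min}(V_n)\big)}{\sqrt{\log n}}=-\rho_+,\qquad \limsup_{n\to\infty}\frac{\log\big(\tau_n^{1/2}\|\theta_n-\theta_\star\|^2\big)}{\sqrt{\log n}}=\bar\rho .$$
3. *With $n$ defined by $\tau_n\le T<\tau_{n+1}$, the ratio $\mathbf{Reg}(T)/(\sigma_n^2\sqrt T)$ and its reciprocal are bounded in probability as $T\to\infty$.*

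Theorem 1 follows by taking $\kappa=0$. The upper endpoint $\bar\rho$ is smallest at $\kappa=\sqrt{\log\gamma/(2p)}$, where it equals $\kappa$. Thus a growing amplitude can lower the worst excursions, at the price of a larger typical regret. No amplitude satisfying Assumption 2 reduces them to a power of $\log\log T$.

Part 2 also corrects a step in [1]. The proof there asserts that $\liminf_n\tau_n^{-1/2}\lambda_{\min}(V_n)>0$, by applying the Borel–Cantelli lemma to a probability bound that does not decay with $n$. For $\sigma_n=1$, this lower limit is in fact zero. The order $\sqrt T\log T$ stated in [1] remains a valid upper bound in our setting, by Theorem 1.

## V. Concluding Remarks and Future Work

With constant amplitude, the randomized certainty equivalent policy has regret of order exactly $\sqrt T$ in probability. Along a trajectory, rare stalls move it in both directions by factors of the form $\exp(c\sqrt{\log\log T})$. The extreme values of $c$ depend only on the two dimensions and the episode ratio.

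We have not shown that unguarded runs are stable with probability one, and we have not tracked the dependence of multiplicative constants on the dimensions. It would also be interesting to find the envelopes when $\tau_{n+1}/\tau_n\to1$, since both endpoints in Theorem 1 vanish as $\gamma\downarrow1$.

## Outline of the Appendices

Appendix A introduces the Gaussian recursion and derives Theorem 2 from eight lemmas. Appendix B states and proves them.

## Appendix A. Proof of Theorem 2

**Reduction and notation.** The event of a stable run is an increasing countable union of events $\{\theta_n\in\Theta\text{ for all }n\ge n_0\}$, with $\Theta$ running through a compact exhaustion of $\mathcal U$. On each of them, Algorithm 1 coincides with a guarded algorithm. So it suffices to treat the guarded algorithm.

Let $\mathcal F_n$ be generated by $W$ up to time $\tau_n$ and by all auxiliary random variables with index less than $n$. We condition on $\mathcal F_{n_0}$ throughout. The symbols $\lesssim$, $\asymp$, and $c$ involve positive nonrandom constants that may change between occurrences. Pathwise estimates hold almost surely for all large $n$, and constants in $O(\cdot)$ may be random. The norm $\|\cdot\|$ is the operator norm, and $L_n=\sqrt{\log n}$.

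Define
$$z_t=R^{1/2}(u_t-K_\star x_t),\qquad E_n=R^{1/2}(K(\theta_n)-K_\star),\qquad \mathcal A_T=\int_0^T\|z_t\|^2dt.$$
Let $X_n$ and $M_n$ be the integrals of $x_tx_t^\top dt$ and $x_t\,dW_t^\top$ over $[\tau_n,\tau_{n+1}]$. Let $\bar X_n$ and $\bar M_n$ be the same integrals over $[0,\tau_n]$. Set $\bar E_n=(\int_0^{\tau_n}z_tx_t^\top dt)\bar X_n^{-1}$ and
$$S_n=\int_0^{\tau_n}(z_t-\bar E_nx_t)(z_t-\bar E_nx_t)^\top dt,\qquad N_n=\int_0^{\tau_n}(z_t-\bar E_nx_t)\,dW_t^\top .$$
The matrices $S_n$ are nondecreasing, being residual sums of squares, and
$$S_n+\bar E_n\bar X_n\bar E_n^\top=\int_0^{\tau_n}z_tz_t^\top dt.\tag{2}$$

Let $\Sigma\succ0$ solve $D_\star\Sigma+\Sigma D_\star^\top+CC^\top=0$. The normalized variables are
$$s_n=\tau_n^{-1/2}S_n,\qquad b_n=\tau_n^{-1/4}N_n,\qquad h_n=(\tau_n\Sigma)^{-1/2}\bar M_n,$$
$$a_n=\tau_n^{1/4}\bar E_n\Sigma^{1/2},\qquad e_n=\tau_n^{1/4}E_n\Sigma^{1/2}.$$
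Finally, put $\Lambda_n=\sigma_n^2\tau_n^{1/2}$, $\alpha_n=\mathcal A_{\tau_n}/\Lambda_n$, and
$$\Omega_n=1+\alpha_n+\sigma_n^2\|s_n^{-1}\|+\sigma_n^{-1}(\|a_n\|+\|b_n\|)+\|h_n\|,$$
with $\Omega_n=\infty$ if $s_n$ is singular.

By Lemma 4, $\mathbf{Reg}(T)/\mathcal A_T\to1$. By (2) and Lemma 2,
$$\mathcal A_{\tau_n}\ge\tau_n^{1/2}\lambda_{\max}(s_n),\qquad \mathcal A_{\tau_{n+1}}-\mathcal A_{\tau_n}\asymp\tau_n^{1/2}\|e_n\|^2.\tag{3}$$
Since $\mathcal A_T$ is monotone and $\log\log\tau_n=\log n+O(1)$, it suffices to study $\mathcal A_{\tau_n}$. Lemma 3 shows that $\Omega_n$ is bounded in probability, which proves part 3.

**The Gaussian recursion.** Let $\beta=\sqrt{1-1/\gamma}$, and let $\Pi=C^\top P_\star\Sigma^{1/2}$, an invertible matrix. By Lemma 1,
$$\phi_n=R^{1/2}K'(\theta_\star)[\Phi_n]\,\Sigma^{1/2}$$
is a nondegenerate Gaussian element of $\mathbb R^{q\times p}$. Lemma 5 supplies standard Gaussian $p\times p$ matrices $G_n$.

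The *surrogate started at $n$* has initial state $(s_n,b_n,a_n,h_n)$, or $(I,0,0,0)$ if $s_n$ is singular. For $j\ge0$ it follows
$$\begin{aligned}
\tilde e_j&=-\tilde s_j^{-1}\tilde b_j\Pi+\sigma_{n+j}\phi_{n+j},\\
d_j&=\beta(\tilde e_j-\tilde a_j),& \xi_j&=\gamma^{-1/2}G_{n+j}-\beta\tilde h_j,\\
\tilde s_{j+1}&=\gamma^{-1/2}(\tilde s_j+d_jd_j^\top),& \tilde b_{j+1}&=\gamma^{-1/4}(\tilde b_j+d_j\xi_j),\\
\tilde a_{j+1}&=\gamma^{1/4}(\tilde a_j+\beta d_j),& \tilde h_{j+1}&=\gamma^{1/2}(\tilde h_j+\beta\xi_j).
\end{aligned}\tag{4}$$
By Lemma 5, it tracks the true variables within $e^{-cn}$ for $\log n$ steps.

For a fixed $\rho>-\kappa$, define
$$m=m_n=\Big\lfloor\frac{2(\rho+\kappa)L_n}{\log\gamma}\Big\rfloor,\qquad \epsilon_j=\sigma_n^2\gamma^{-j/2},\qquad \delta_j=\min\{1,\sigma_n^2\gamma^{-j/4}\}.\tag{5}$$
Then $\epsilon_m=e^{-(\rho+o(1))L_n}$. Summing arithmetic progressions gives
$$\prod_{j=1}^m\gamma^{-jp/4}\delta_j^{\,p}=n^{-I_+(\rho)+o(1)},\qquad \prod_{j=1}^m\gamma^{-jpq/4}\delta_j^{\,\nu}=n^{-I_-(\rho)+o(1)}.\tag{6}$$
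Factors $e^{O(m\log m)}$ are $n^{o(1)}$, so they do not affect (6).

**The envelopes are not exceeded.** Since $\log\Omega_n=O(L_n)$, the event $\mathcal T_n$ of Lemma 7 holds for all large $n$. Take $\rho>\rho_+$. Lemma 7, the Borel–Cantelli lemma, and Lemma 5 give $\lambda_{\min}(s_{n+m_n})\ge\epsilon_m/2$ eventually. For $\rho>\rho_-$, the same holds for $\lambda_{\max}$.

The integers $n+m_n$ have bounded gaps, and $s_{k+1}\succeq\gamma^{-1/2}s_k$. Hence
$$\liminf_n\frac{\log\lambda_{\min}(s_n)}{L_n}\ge-\rho_+,\qquad \liminf_n\frac{\log\lambda_{\max}(s_n)}{L_n}\ge-\rho_-.\tag{7}$$
The second bound and (3) give $\liminf\mathcal Z\ge-\rho_-$. The first bound and Lemma 3 give
$$\|e_n\|^2\lesssim\tau_n^{1/2}\|\theta_n-\theta_\star\|^2\le e^{(\bar\rho+o(1))L_n}.\tag{8}$$
Summing the increments in (3) yields $\limsup\mathcal Z\le\bar\rho$.

**The envelopes are attained.** Choose a sign, and take $-\kappa<\rho<\rho_\pm$ and $H<\infty$. Let $n_i=\lfloor i\log i\rfloor$. For large $i$, the event $\mathcal B^\pm_{n_i}$ of Lemma 8 belongs to $\mathcal F_{n_{i+1}}$, and
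$$\mathbb P(\mathcal B^\pm_{n_i}\mid\mathcal F_{n_i})\ge i^{-1}\mathbf 1\{\Omega_{n_i}\le H\}.$$

Let $F$ be the event that the sum of the right-hand sides is at most a given integer. Then $\sum_i i^{-1}\mathbb P(F,\ \Omega_{n_i}\le H)<\infty$, which forces $\mathbb P(F)\le\limsup_n\mathbb P(\Omega_n>H)$. By Lévy's conditional Borel–Cantelli lemma, $\mathcal B_n^\pm$ therefore occurs infinitely often with probability at least $\liminf_n\mathbb P(\Omega_n\le H)$. This tends to one as $H\to\infty$. So, almost surely, it occurs infinitely often for some $H$.

On $\mathcal B_n^-$, Lemma 5, (3), and $\tau_{n+j}^{1/2}\epsilon_j=\Lambda_n$ give
$$\mathcal A_{\tau_{n+m}}\lesssim m\Lambda_n=m\,\epsilon_m\tau_{n+m}^{1/2}.$$
Letting $\rho\uparrow\rho_-$ proves $\liminf\mathcal Z=-\rho_-$.

On $\mathcal B_n^+$, we have $\lambda_{\min}(s_{n+m})\lesssim\epsilon_m$. So the first bound in (7) is an equality. Since $\lambda_{\min}(V_n)\asymp\lambda_{\min}(S_n)$, the first claim of part 2 follows.

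If $\rho_+>\kappa$, take $\rho\in(\kappa,\rho_+)$. Then $\|e_{n+m-1}\|^2\gtrsim1/\epsilon_m$ on $\mathcal B_n^+$, and (3) gives $\limsup\mathcal Z\ge\rho_+$. In all cases, $\Omega_n\le H$ implies $\mathcal A_{\tau_n}\ge\Lambda_n/H$, so $\limsup\mathcal Z\ge\kappa$. Thus $\limsup\mathcal Z=\bar\rho$.

A smaller exponent in (8) would contradict this equality, which completes part 2. As $\mathcal Z$ is continuous, its limit points form an interval, which completes part 1. ∎

**Stable runs have positive probability.** Take $n_0=1$. By Lemma 3, there is $N$ such that, with positive probability, the guard is idle from episode $N$ on. Given $W$ and the earlier parameters, each $\theta_k$ has a density under both algorithms, and the unguarded density is everywhere positive. Hence the guarded law of $(W,\theta_1,\dots,\theta_{N-1},(\Phi_k)_{k\ge N})$ is absolutely continuous with respect to the unguarded law. So the unguarded algorithm also stays in $\Theta$ from episode $N$ on with positive probability.

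## Appendix B. Auxiliary Results

Lemmas 1–4 are preliminary estimates, and Lemma 5 justifies the recursion (4). Lemma 6 identifies the exponent $\nu$. Lemmas 7 and 8 give the matching bounds on the probability of a stall.

**Lemma 1.** *The map $K$ is smooth on $\mathcal U$, and*
$$K'(\theta)[\dot A,\dot B]=-R^{-1}\dot B^\top P(\theta)+\mathcal L_\theta\big(\dot A+\dot BK(\theta)\big)\tag{9}$$
*for a linear map $\mathcal L_\theta$. In particular, $K'(\theta)$ is onto. For $n\ge n_0$, unit $v\in\mathbb R^q$, $t>0$, and every $\mathcal F_n$-measurable row vector $a$,*
$$\mathbb P\big(\|v^\top E_n-a\|\le t\sigma_n\tau_n^{-1/4}\mid\mathcal F_n\big)\lesssim t.\tag{10}$$

*Proof.* Put $D=A+BK(\theta)$ and $\dot D=\dot A+\dot BK(\theta)$. The linearized Riccati equation is
$$D^\top\dot P+\dot PD+\dot D^\top P+P\dot D=0.$$
Since $D$ is Hurwitz, the implicit function theorem gives smoothness and (9). Directions with $\dot D=0$, as used in [4], give surjectivity.

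Let $f_v(\theta)$ be the first entry of $v^\top R^{1/2}K(\theta)$. Its gradient never vanishes. By compactness, $\Theta$ is covered by finitely many cubes such that, for each cube and each unit $v$, one partial derivative of $f_v$ has modulus at least $c$ throughout the cube. Within the cube, each line in that coordinate meets $\{|f_v-\text{const}|\le\eta\}$ in length at most $2\eta/c$.

Integrate along these lines. The one-dimensional Gaussian density is at most $\tau_n^{1/4}/\sigma_n$. The guard's density is bounded, and so is $\sigma_n\tau_n^{-1/4}$. This proves (10). ∎

**Lemma 2.** *Almost surely, $\|x_t\|^2+\|x_t^\star\|^2=O(t^{1/4})$, all eigenvalues of $X_n$ and $\bar X_n$ are $\asymp\tau_n$, and*
$$X_n=(\gamma-1)\tau_n\Sigma+O\big(\tau_n\|E_n\|+n\tau_n^{1/2}\big).$$

*Proof.* For $n\ge n_0$, the matrices $D_n=A_\star+B_\star K(\theta_n)$ lie in a compact set of Hurwitz matrices. So $\|e^{D_nt}\|\lesssim e^{-ct}$. Within an episode, $x_t$ equals $e^{D_n(t-\tau_n)}x_{\tau_n}$ plus a conditionally centered Gaussian vector with bounded covariance.

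The episode lengths diverge, so every moment of $x_t$ is bounded uniformly in $t\ge\tau_{n_0}$. By the state equation, the same holds for suprema over unit intervals. The Borel–Cantelli lemma gives the first claim, and $x^\star$ is treated in the same way.

Next, $\mathbb E\|M_n\|^2\lesssim\tau_n$, so $M_n=O(n\tau_n^{1/2})$. Itô's formula gives
$$D_nX_n+X_nD_n^\top+(\gamma-1)\tau_nCC^\top=\big[x_tx_t^\top\big]_{\tau_n}^{\tau_{n+1}}-M_nC^\top-CM_n^\top .$$
Hence $X_n=(\gamma-1)\tau_n\Sigma_n+O(n\tau_n^{1/2})$, where $\Sigma_n$ is the stationary covariance for $D_n$. By compactness, $\Sigma_n\asymp I$ and $\|\Sigma_n-\Sigma\|\lesssim\|E_n\|$. ∎

**Lemma 3.** *The variables $\Omega_n$ are bounded in probability as $n\to\infty$. Almost surely, $\log\Omega_n=O(L_n)$, $\lambda_{\min}(V_n)\asymp\lambda_{\min}(S_n)$, the guard acts finitely often, and*
$$\|e_n\|^2\lesssim\tau_n^{1/2}\|\theta_n-\theta_\star\|^2=O\big((\|s_n^{-1}\|+\sigma_n^2)\log n\big).$$

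*Proof. Step 1: excitation.* Keeping only episodes $k-1$ and $k$ in the definition of $S_n$ gives
$$v^\top S_nv\gtrsim\tau_k\|v^\top(E_k-E_{k-1})\|^2,\qquad n/2\le k<n.$$
For integers $l\ge0$ and $1\le i\le n/2$, fix a net of the unit sphere in $\mathbb R^q$ with mesh $e^{-l}\gamma^{-i/2}$ and at most $(3e^l\gamma^{i/2})^q$ points.

Suppose that $\alpha_n\le e^{2l}$ and $\lambda_{\min}(S_n)\le\gamma^{-i}\Lambda_n$. Since $\|S_n\|\le\alpha_n\Lambda_n$, some net point has $v^\top S_nv\le4\gamma^{-i}\Lambda_n$. It therefore satisfies
$$\|v^\top(E_k-E_{k-1})\|\le c\gamma^{-i/4}\sigma_k\tau_k^{-1/4}\qquad\text{for all }n-i\le k<n.$$
Let $\mathcal C_{n,i,l}$ be the event that some net point satisfies these $i$ inequalities. By (10),
$$\mathbb P(\mathcal C_{n,i,l})\le(3e^l\gamma^{i/2})^q(c\gamma^{-i/4})^i\lesssim e^{ql}\gamma^{-i^2/5}.$$
Thus $\mathbb Ee^{\zeta_n'}\lesssim1$ for
$$\zeta_n'=\log\Big(1+\sum_{i,l}\gamma^{i^2/6}e^{-(q+1)l}\mathbf 1_{\mathcal C_{n,i,l}}\Big),$$
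and $i^2\lesssim\zeta_n'+l$ on $\mathcal C_{n,i,l}$.

Take $l=\lceil\frac12\log(1+\alpha_n)\rceil$. We have $l=O(n)$ because the gains are bounded, and $\zeta_n'=O(\log n)$. This excludes $i=\lfloor n/2\rfloor$ for large $n$. Consequently $s_n$ is invertible, and
$$\sigma_n^2\|s_n^{-1}\|\le\exp\Big(c\sqrt{1+\zeta_n'+\log(1+\alpha_n)}\Big).\tag{11}$$

*Step 2: noise.* Let $\check y_t=[\tau_n^{-1/2}x_t^\top,\Lambda_n^{-1/2}z_t^\top]^\top$, $\check V=\int_0^{\tau_n}\check y\check y^\top dt$, and $\check M=\int_0^{\tau_n}\check y\,dW^\top$. Orthogonalizing the regressors shows that
$$\chi_n:=\|\check V^{-1/2}\check M\|_F^2=\|\bar X_n^{-1/2}\bar M_n\|_F^2+\|S_n^{-1/2}N_n\|_F^2.$$
Together with (2), it also gives
$$\|\check V\|\lesssim1+\alpha_n,\qquad \|\check V^{-1}\|\lesssim(1+\alpha_n)(1+\sigma_n^2\|s_n^{-1}\|).$$

For a fixed matrix $U$, the variable $\exp(\operatorname{tr}U^\top\check M-\frac12\operatorname{tr}U^\top\check VU)$ has mean at most one. Averaging over independent $N(0,e^l)$ entries of $U$, as in [12], gives $\mathbb E\mathcal M_l\le1$ for
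$$\mathcal M_l=\det(I+e^l\check V)^{-p/2}\exp\big(\tfrac12\|(e^{-l}I+\check V)^{-1/2}\check M\|_F^2\big).$$
Define
$$\zeta_n=1+\zeta_n'+\|\Phi_n\|^2+\log\Big(1+\sum_{l\ge0}e^{-l}\mathcal M_l\Big).$$
These variables have uniformly exponential tails, so $\zeta_n=O(\log n)$. Choosing the least $l\ge0$ with $e^l\ge\|\check V^{-1}\|$ and using (11), we obtain
$$\chi_n\lesssim\zeta_n+\log(1+\alpha_n).\tag{12}$$

*Step 3: closing the bounds.* By (2), $\|\bar E_n\|\lesssim1$ and $\|S_n\|\lesssim\tau_n$. So $V_n$ is congruent to $\operatorname{diag}(\bar X_n,S_n)$ through a bounded matrix with bounded inverse. This gives $\lambda_{\min}(V_n)\asymp\lambda_{\min}(S_n)$ and $\|\hat\theta_n-\theta_\star\|^2\lesssim\|S_n^{-1}\|\chi_n$.

The guard increases the distance to $\theta_\star$ by at most a constant factor, because $\theta_\star$ is interior to $\Theta$. Hence
$$\|e_n\|^2\lesssim\tau_n^{1/2}\|\theta_n-\theta_\star\|^2\lesssim\|s_n^{-1}\|\chi_n+\sigma_n^2\|\Phi_n\|^2.\tag{13}$$
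Combining (3) with (11)–(13) yields
$$\alpha_{n+1}\le\gamma^{-1/2}\alpha_n+e^{c\sqrt{\zeta_n+\log(1+\alpha_n)}}\le\gamma^{-1/4}\alpha_n+e^{c'\sqrt{\zeta_n}}.$$
The last step uses $e^{c\sqrt{u+v}}\le e^{2c\sqrt u}+e^{2c\sqrt v}$ and $e^{2c\sqrt{\log(1+\alpha)}}=o(\alpha)$.

Iterating, we get
$$\alpha_n\le o(1)+\sum_{n_1\le k<n}\gamma^{-(n-1-k)/4}e^{c'\sqrt{\zeta_k}}$$
for a fixed large $n_1$. The sum has bounded expectation and is $e^{O(L_n)}$ almost surely. Moreover,
$$\|a_n\|^2\lesssim\sigma_n^2\alpha_n,\qquad \|b_n\|^2\le\sigma_n^2\alpha_n\chi_n,\qquad \|h_n\|^2\lesssim\chi_n.$$
The claimed bounds now follow from (11)–(13). Finally, $\hat\theta_n+\sigma_n\tau_n^{-1/4}\Phi_n\to\theta_\star$, so the guard is eventually idle. ∎

The next lemma is a version of the regret expression in [3, Theorem 3].

**Lemma 4.** *Almost surely, $\mathbf{Reg}(T)/\mathcal A_T\to1$.*

*Proof.* Itô's formula and the Riccati equation give
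$$\mathbf{Reg}(T)=\mathcal A_T+2\int_0^T(x_t-x_t^\star)^\top P_\star C\,dW_t-x_T^\top P_\star x_T+x_T^{\star\top}P_\star x_T^\star .$$
The difference $x-x^\star$ starts at zero and has derivative $D_\star(x-x^\star)+B_\star R^{-1/2}z$. By Young's convolution inequality, the martingale above has quadratic variation $\lesssim\mathcal A_T$.

By (3) and Lemma 3, $\mathcal A_T\ge T^{1/2-o(1)}$. So the martingale is $o(\mathcal A_T)$ by the strong law for continuous martingales. The boundary terms are $o(\mathcal A_T)$ by Lemma 2. ∎

**Lemma 5.** *On an extension of the probability space, there are $\mathcal F_{n+1}$-measurable standard Gaussian matrices $G_n$ such that $G_n$, $\phi_n$, and $\mathcal F_n$ are independent. Almost surely, for all large $n$, the surrogate started at $n$ satisfies*
$$\max_{0\le j\le\log n}\big(\|\tilde s_j-s_{n+j}\|+\|\tilde e_j-e_{n+j}\|\big)\le e^{-cn}.$$

*Proof.* By Lemma 3, all the normalized variables, as well as $s_n^{-1}$, have norm at most $n^{o(1)}$. Lemma 2 then gives
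$$X_n=(\gamma-1)\tau_n\Sigma+O(\tau_n^{4/5}),\qquad \bar X_n=\tau_n\Sigma+O(\tau_n^{4/5}).\tag{14}$$

Put $\Xi_n=(1+\tau_n^{-1/6})(\gamma-1)\tau_n\Sigma$. Stop the integrals defining $X_n$ and $M_n$ if $\Xi_n-\int_{\tau_n}^txx^\top$ becomes singular, and call the results $X_n^\circ$ and $M_n^\circ$. With fresh standard Gaussian $p\times p$ matrices $Z_n$, set
$$G_n=\Xi_n^{-1/2}\big(M_n^\circ+(\Xi_n-X_n^\circ)^{1/2}Z_n\big).$$
For fixed $U$, the variable $\exp(\mathrm i\operatorname{tr}U^\top M_n^\circ+\frac12\operatorname{tr}U^\top X_n^\circ U)$ is the terminal value of a bounded martingale started at one. Integrating out $Z_n$ first, we find that $G_n$ has the standard Gaussian characteristic function, conditionally on $\mathcal F_n$, $\Phi_n$, and $\theta_n$.

By (14), stopping occurs only finitely often, and
$$M_n=((\gamma-1)\tau_n\Sigma)^{1/2}\big(G_n+O(n\tau_n^{-1/12})\big).\tag{15}$$

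With $\Delta_n=E_n-\bar E_n$, the definitions give the exact identities
$$\begin{aligned}
\bar E_{n+1}&=\bar E_n+\Delta_nX_n\bar X_{n+1}^{-1},\\
S_{n+1}&=S_n+\Delta_n(X_n-X_n\bar X_{n+1}^{-1}X_n)\Delta_n^\top,\\
N_{n+1}&=N_n+\Delta_n\big(M_n-X_n\bar X_{n+1}^{-1}(\bar M_n+M_n)\big).
\end{aligned}$$
The normal equations for $\hat\theta_n=[\hat A_n,\hat B_n]$ give
$$(\hat B_n-B_\star)R^{-1/2}=CN_n^\top S_n^{-1},$$
$$\hat A_n+\hat B_nK_\star-D_\star=C\bar M_n^\top\bar X_n^{-1}-CN_n^\top S_n^{-1}\bar E_n=O(n\tau_n^{-1/2}).$$
So (9) and Taylor's formula yield
$$e_n=-s_n^{-1}b_n\Pi+\sigma_n\phi_n+O(n\tau_n^{-1/4}).$$
Substitute (14) and (15) in the exact identities and in $\bar M_{n+1}=\bar M_n+M_n$. Since $X_n\bar X_{n+1}^{-1}=\beta^2I+O(\tau_n^{-1/5})$, the true variables satisfy (4) with errors $O(e^{-cn})$.

For large $n$ and $j\le\log n$, the maps in (4) are $n$-Lipschitz within distance $1/n$ of the true state at episode $n+j$. By induction on $j$, the accumulated error is $O(e^{-cn}n^{2+\log n})$. Decreasing $c$ finishes the proof. ∎

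The exponent $\nu$ in the next lemma is twice a learning coefficient computed in [10]. Singular value integrals of this kind also appear in [13]. We include the short proof.

**Lemma 6.** *Let $0<\delta\le1$. The set*
$$\mathcal D(\delta)=\{(w,\xi)\in\mathbb R^{q\times p}\times\mathbb R^{p\times p}:\ \|w\|\le1,\ \|\xi\|\le1,\ \|w\xi\|\le\delta\}$$
*has volume $\gtrsim\delta^\nu$. For $k\ge p+q$,*
$$\int_{\mathbb R^{q\times p}}\det(I+\delta^{-2}w^\top w)^{-p/2}\det(I+w^\top w)^{-k}\,dw\lesssim\delta^\nu\log^p(e/\delta).$$

*Proof.* Split $w$ into blocks with $w_{11}\in\mathbb R^{r\times r}$, and split the rows of $\xi$ accordingly. Let $w_{11}-\frac12I$, $w_{12}$, $w_{21}$, and $\xi_2$ range over small fixed balls. For small $c$, require
$$\|w_{22}-w_{21}w_{11}^{-1}w_{12}\|\le c\delta,\qquad \|\xi_1+w_{11}^{-1}w_{12}\xi_2\|\le c\delta.$$
These pairs lie in $\mathcal D(\delta)$ and have volume $\asymp\delta^{(q-r)(p-r)+rp}=\delta^\nu$.

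For the integral, use the singular values $t_1\ge\dots\ge t_{\min\{p,q\}}$. The Jacobian is proportional to
$$\prod_it_i^{|p-q|}\prod_{i<l}(t_i^2-t_l^2)\le\prod_it_i^{p+q-2i}.$$
After dropping the ordering, the integral factorizes. Splitting at $t_i=\delta$ bounds its $i$-th factor by a constant times $\delta^{\min\{p,\,p+q-2i+1\}}\log(e/\delta)$. The exponents sum to
$$pq-\sum_{i\le\min\{p,q\}}(q-2i+1)_+=pq-r(q-r)=\nu.\qquad∎$$

**Lemma 7.** *Fix $\rho>-\kappa$ and use the notation (5). Let $\mathcal T_n$ be the event that $\|\tilde s_j\|$ and $\|\tilde s_j^{-1}\|$ are at most $\exp(L_n^{3/2})$ for all $j\le m+1$. Then*
$$\mathbb P\big(\mathcal T_n,\ \lambda_{\min}(\tilde s_m)\le\epsilon_m\big)\le n^{-I_+(\rho)+o(1)},\qquad \mathbb P\big(\mathcal T_n,\ \lambda_{\max}(\tilde s_m)\le\epsilon_m\big)\le n^{-I_-(\rho)+o(1)}.$$

*Proof.* Drop the tildes and write $\sigma=\sigma_n$. Define
$$w_j=s_j^{-1/2}d_j,\qquad \omega_j=\det(I+w_j^\top w_j),$$
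$$g_j=s_{j+1}^{-1}d_j=\gamma^{1/2}s_j^{-1/2}w_j(I+w_j^\top w_j)^{-1}.\tag{16}$$
Let $\mathcal G_j$ be generated by $\mathcal F_n$, the $\phi_{n+i}$ with $i\le j$, and the $G_{n+i}$ with $i<j$. Then $d_j$, $g_j$, and $s_{j+1}$ are $\mathcal G_j$-measurable.

By (4), $d_j$ is a $\mathcal G_{j-1}$-measurable matrix plus
$$\beta\sigma_{n+j}\phi_{n+j}-\beta\gamma^{-3/4}g_{j-1}G_{n+j-1}\Pi .$$
Thus, given $\mathcal G_{j-1}$, the matrix $w_j$ is Gaussian with covariance at least $c\,I_p\otimes\Gamma_j$, where
$$\Gamma_j=s_j^{-1/2}(\sigma^2I+g_{j-1}g_{j-1}^\top)s_j^{-1/2}.$$

Let $\lambda$ denote the eigenvalue under consideration, and fix a large $k=k(p,q)$. We construct $\mathcal G_j$-measurable weights $U_j\ge1$ and numbers $\pi_j$ such that, for $1\le j\le m$,
$$\mathbb E[U_j^{-1}\omega_j^{-k}\mid\mathcal G_{j-1}]\le\pi_jU_{j-1}^{-1}\qquad\text{on }\{\lambda(s_j)\le\epsilon_j\}.\tag{17}$$

*The largest eigenvalue.* Take $U_j=\det(I+\sigma^{-2}g_j^\top g_j)^{p/2}$. Since $\det s_j\le\epsilon_j^q$, the conditional density of $w_j$ is
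$$\lesssim(\det\Gamma_j)^{-p/2}\le\gamma^{-jpq/4}U_{j-1}^{-1}.$$
By (16), $g_j^\top g_j\succeq\epsilon_j^{-1}\omega_j^{-2}w_j^\top w_j$. Since $\delta_j^2=\min\{1,\sigma^2\epsilon_j\}$, it follows that
$$U_j^{-1}\le\omega_j^{p^2}\det(I+\delta_j^{-2}w_j^\top w_j)^{-p/2}.$$
(When $\delta_j=1$, the right side is at least one.) Lemma 6 and $\log(e/\delta_j)\lesssim m$ give (17) with $\pi_j=c\,m^p\gamma^{-jpq/4}\delta_j^\nu$.

*The smallest eigenvalue.* Take $U_j=(1+\sigma^{-2}\|g_j\|^2)^{p/2}$. Let $v$ be a unit eigenvector for $\lambda_{\min}(s_j)$. By (16), $\|g_j\|\ge\epsilon_j^{-1/2}\omega_j^{-1}\|v^\top w_j\|$. As $\omega_j\ge1+\|w_j\|_F^2$, we obtain $U_j^{-1}\omega_j^{-k}\le\psi(w_j)$, where
$$\psi(w)=(1+\delta_j^{-2}\|v^\top w\|^2)^{-p/2}(1+\|w\|_F^2)^{p-k}.$$
Polar coordinates in $v^\top w\in\mathbb R^p$ give $\int\psi\lesssim m\,\delta_j^p$.

The covariance of $w_j$ may be small in other directions, so we smooth in those directions. Let $Z$ be an independent standard Gaussian $q\times p$ matrix, and put $w'=w_j+(I-vv^\top)Z$. On $\{\|Z\|_F\le1\}$, we have $\psi(w')\gtrsim\psi(w_j)$.

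Also $\Gamma_j\succeq\sigma^2s_j^{-1}\succeq vv^\top$, because $\epsilon_j\le\sigma^2$. Hence $w'$ has conditional covariance at least $c\,I_p\otimes(I+\Gamma_j)$, and
$$\mathbb E[\psi(w_j)\mid\mathcal G_{j-1}]\lesssim\mathbb E[\psi(w')\mid\mathcal G_{j-1}]\lesssim m\,\delta_j^p\det(I+\Gamma_j)^{-p/2}.$$
Writing $g=g_{j-1}$, we have
$$\det(I+\Gamma_j)=\det(I+\sigma^2s_j^{-1})\,\det\big(I+g^\top(s_j+\sigma^2I)^{-1}g\big).$$
The first factor is at least $\gamma^{j/2}$. For the second, use
$$\sigma^{-2}I\preceq(s_j+\sigma^2I)^{-1}+\sigma^{-4}s_j,\qquad g^\top s_jg=d_{j-1}^\top s_j^{-1}d_{j-1}\preceq\gamma^{1/2}I.$$
Since $\sigma\ge\sigma_1$, that factor is $\gtrsim1+\sigma^{-2}\|g\|^2$. This proves (17) with $\pi_j=c\,m\,\gamma^{-jp/4}\delta_j^p$.

*Conclusion.* Since $s_{j+1}\succeq\gamma^{-1/2}s_j$, the event $\{\lambda(s_m)\le\epsilon_m\}$ implies $\lambda(s_j)\le\epsilon_j$ for all $j\le m$. Iterating (17) gives
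$$\mathbb E\Big[\mathbf 1\{\lambda(s_m)\le\epsilon_m\}\,U_m^{-1}\prod_{j=1}^m\omega_j^{-k}\Big]\le\prod_{j=1}^m\pi_j.$$
The determinants telescope:
$$\prod_{j=1}^m\omega_j=\gamma^{qm/2}\,\frac{\det s_{m+1}}{\det s_1}.$$
Moreover, $\|g_m\|^2\le\gamma^{1/2}\|s_{m+1}^{-1}\|$. So $U_m\prod_j\omega_j^k\le n^{o(1)}$ uniformly on $\mathcal T_n$, and (6) finishes the proof. ∎

**Lemma 8.** *Fix $\rho>-\kappa$ and $H<\infty$. For large $n$, there are $\mathcal F_{n+m}$-measurable events $\mathcal B_n^\pm\subset\{\Omega_n\le H\}$ with*
$$\mathbb P(\mathcal B_n^\pm\mid\mathcal F_n)\ge n^{-I_\pm(\rho)-o(1)}\,\mathbf 1\{\Omega_n\le H\}$$
*and the following properties.*

- *On $\mathcal B_n^-$, $\|\tilde e_j\|^2\lesssim\epsilon_j$ for all $j<m$.*
- *On $\mathcal B_n^+$, $\lambda_{\min}(\tilde s_m)\lesssim\epsilon_m$. If $\rho>\kappa$, then also $\|\tilde e_{m-1}\|^2\gtrsim1/\epsilon_m$.*

*The constants and the $o(1)$ term are nonrandom and may depend on $H$ and $\rho$.*

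*Proof.* We treat $(d_j,\xi_j)$ as controls. We then exhibit a large set of controls for which the driving Gaussian matrices remain bounded. Work on $\{\Omega_n\le H\}$, and write $\sigma=\sigma_n$.

*Step 1: change of variables.* Let $J_i$ be the $q\times p$ matrix with a one in position $(i,1)$ and zeros elsewhere. Take $Y=0$ for $\mathcal B_n^-$ and $Y=J_1$ for $\mathcal B_n^+$. The matrix $Y$ is the rescaled estimation error at which the algorithm will stall. Define
$$\mathsf s_j=\sigma^{-2}\gamma^{j/2}\tilde s_j,\qquad \mathsf d_j=\sigma^{-1}\gamma^{j/4}d_j,\qquad \mathsf h_j=\gamma^{-j/2}\tilde h_j,$$
$$\mathsf b_j=\sigma^{-1}\gamma^{j/4}\tilde b_j-\mathsf s_jY,\qquad \mathsf a_j=\sigma^{-1}\gamma^{-j/4}\tilde a_j+\sigma^{-2}Y\Pi.$$
The matrices $\mathsf s_0,\mathsf s_0^{-1},\mathsf b_0,\mathsf a_0,\mathsf h_0$ are bounded. The recursion (4) becomes
$$\begin{aligned}
\mathsf s_{j+1}&=\mathsf s_j+\mathsf d_j\mathsf d_j^\top,&\mathsf b_{j+1}&=\mathsf b_j+\mathsf d_j(\xi_j-\mathsf d_j^\top Y),\\
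\mathsf a_{j+1}&=\mathsf a_j+\beta\gamma^{-j/2}\mathsf d_j,&\mathsf h_{j+1}&=\mathsf h_j+\beta\gamma^{-j/2}\xi_j.
\end{aligned}\tag{18}$$
In particular, $\|\mathsf s_j^{-1}\|\le H$. The noise is recovered from
$$\frac{\sigma_{n+j}}{\sigma}\phi_{n+j}=\gamma^{j/4}\big(\mathsf a_j+\sigma^{-2}\mathsf s_j^{-1}\mathsf b_j\Pi\big)+\beta^{-1}\gamma^{-j/4}\mathsf d_j,\qquad G_{n+j}=\gamma^{1/2}\big(\xi_j+\beta\gamma^{j/2}\mathsf h_j\big),$$
and the feedback error is
$$\tilde e_j=-\epsilon_j^{-1/2}Y\Pi+\sigma\big(\gamma^{j/4}\mathsf a_j+\beta^{-1}\gamma^{-j/4}\mathsf d_j\big).\tag{19}$$

The map from controls to noise is a triangular bijection, with Jacobian at least $e^{-cm}\prod_{j<m}\gamma^{-jpq/4}$. The noise is bounded provided that, for all $j<m$,
$$\|\mathsf d_j\|\lesssim\gamma^{j/4},\quad \|\xi_j\|\lesssim1,\quad \|\mathsf a_j\|\lesssim\gamma^{-j/4},\quad \|\mathsf h_j\|\lesssim\gamma^{-j/2},\quad \|\mathsf s_j^{-1}\mathsf b_j\|\lesssim\delta_j.\tag{20}$$
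Wherever (20) holds, the conditional density of $(\mathsf d_j,\xi_j)_{j<m}$ is therefore at least
$$e^{-cm}\prod_{j<m}\gamma^{-jpq/4}.\tag{21}$$
Below we use that $\delta_j$ is nonincreasing, while $\gamma^{j/4}\delta_j$ is nondecreasing and $\gtrsim1$.

*Step 2: the first $j_0=q+2$ controls.* Any bounded target for $(\mathsf b_{j_0},\mathsf a_{j_0},\mathsf h_{j_0})$ can be reached with bounded controls, as follows.

- For $j<q$, take $\mathsf d_j=J_{j+1}$, and use the first row of $\xi_j$ to set row $j+1$ of $\mathsf b$.
- For $j=q$, use $\mathsf d_j$ to set $\mathsf a$. Take $\xi_j=\mathsf d_j^\top Y$, which leaves $\mathsf b$ unchanged.
- For $j=q+1$, take $\mathsf d_j=0$, and use $\xi_j$ to set $\mathsf h$.

Since (18) is polynomial, a ball of initial controls with volume at least $e^{-cm}$ reaches the target within $\gamma^{-m}$. Condition (20) is automatic for $j<j_0$.

The increments in (18) depend only on the controls. So we may first choose the controls for $j_0\le j<m$, and then use the initial controls to prescribe terminal values at time $m$. By Fubini's theorem, this costs a factor $e^{-cm}$ in volume, provided the required targets are bounded.

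*Step 3: all directions stall.* Here $Y=0$. For $j_0\le j<m$, choose $(\mathsf d_j,\xi_j)\in\mathcal D(\delta_j/m)$. The total increments of $\mathsf a$, $\mathsf b$, and $\mathsf h$ are bounded. By Step 2, we can make $\|\mathsf a_m\|$, $\|\mathsf b_m\|$, and $\|\mathsf h_m\|$ at most $\gamma^{-m}$.

Summing (18) backward gives
$$\|\mathsf a_j\|+\|\mathsf h_j\|\lesssim\gamma^{-j/2},\qquad \|\mathsf b_j\|\lesssim\delta_j.$$
Thus (20) holds, and (19) gives $\|\tilde e_j\|^2\lesssim\epsilon_j$. By Lemma 6, these controls have volume at least $n^{-o(1)}\prod_j\delta_j^\nu$. Together with (21) and (6), this yields $\mathcal B_n^-$.

*Step 4: one direction stalls.* Here $Y=J_1$. Superscripts $1$ and $2$ denote the first input coordinate and the remaining $q-1$ coordinates. If $q=1$, all terms involving the second block are absent. For $j_0\le j<m$, require
$$\|\xi_j\|\le1,\qquad \|\mathsf d_j^1\|\le\delta_j/m,\qquad \|\gamma^{-j/4}\mathsf d_j^2-J_{i(j)}^2\|\le\frac1{2q},$$
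where $i(j)$ runs cyclically through $2,\dots,q$. The $j$-th set has volume $\asymp(\delta_j/m)^p\gamma^{jp(q-1)/4}$.

Since $\|\mathsf d_j^\top Y\|=\|\mathsf d_j^1\|\le1$, the total increments of $\mathsf a$, $\mathsf h$, and $\mathsf b^1$ are bounded. Use Step 2 to make their terminal norms at most $\gamma^{-m}$, with target zero for $\mathsf b_{j_0}^2$. Summing backward for these three variables and forward for $\mathsf b^2$ gives
$$\|\mathsf a_j\|\lesssim\gamma^{-j/4},\qquad \|\mathsf h_j\|\lesssim\gamma^{-j/2},\qquad \|\mathsf b_j^1\|\lesssim\delta_j,\qquad \|\mathsf b_j^2\|\lesssim\gamma^{j/4}.$$

The blocks of $\mathsf s_j$ satisfy
$$\mathsf s_j^{11}\lesssim1,\qquad \|\mathsf s_j^{12}\|\lesssim1+\frac1m\sum_{l<j}\gamma^{l/4}\delta_l\lesssim\gamma^{j/4}\delta_j,\qquad \mathsf s_j^{22}\succeq c\gamma^{j/2}I.$$
For the last bound, the first columns of any $q-1$ consecutive matrices $\gamma^{-l/4}\mathsf d_l^2$ with $l\ge j_0$ form a matrix within $1/2$ of a permutation matrix. The finitely many small $j$ are covered by $\mathsf s_j\succeq H^{-1}I$.

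Let $f=\mathsf s_j^{-1}\mathsf b_j$. Block elimination gives
$$f^1=(\mathsf s_j^{-1})^{11}\big(\mathsf b_j^1-\mathsf s_j^{12}(\mathsf s_j^{22})^{-1}\mathsf b_j^2\big),\qquad f^2=(\mathsf s_j^{22})^{-1}\big(\mathsf b_j^2-\mathsf s_j^{21}f^1\big).$$
Hence $\|f^1\|\lesssim\delta_j$ and $\|f^2\|\lesssim\gamma^{-j/4}\lesssim\delta_j$, which verifies (20).

Multiplying the volume by (21), this event has conditional probability at least
$$n^{-o(1)}\prod_{j<m}\gamma^{-jp/4}\delta_j^p=n^{-I_+(\rho)-o(1)}.$$
On it, $\lambda_{\min}(\tilde s_m)\le\epsilon_m\mathsf s_m^{11}\lesssim\epsilon_m$. By (19),
$$\|\tilde e_{m-1}+\epsilon_{m-1}^{-1/2}J_1\Pi\|\lesssim\sigma.$$
If $\rho>\kappa$, then $\sigma^2\epsilon_m\to0$. Since $J_1\Pi\ne0$, we conclude that $\|\tilde e_{m-1}\|^2\gtrsim1/\epsilon_m$. ∎
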